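# Optimal aggregation in bipartite ranking: from the best rule to the ROC convex hull

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robbiano (2013) proved that, under a low noise assumption with parameter $\alpha$, an aggregate of $M$ ranking rules matches the best of them up to a factor $1+a$ and a remainder of order $(\log M/n)^{(1+\alpha)/(2+\alpha)}$. We show that, with the same remainder, a single scoring function can match a much stronger oracle, the ROC convex hull of the dictionary. More generally, if the oracle may use a different rule on each of $K$ bands of the ranked list, the optimal remainder is of order
$$\min\Big\{\Big(\frac{K\log M}{n}\Big)^{\frac{1+\alpha}{2}},\ \Big(\frac{\log M}{n}\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$
One procedure attains this rate for all dyadic $K$ and all $\alpha$. A minimax lower bound matches it up to constants, including its dependence on $a\in[0,1]$.

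**AMS subject classifications:** Primary 62F07, 62C20; secondary 62G08.
**Keywords and phrases:** Ranking, aggregation, ROC convex hull, oracle inequality, minimax rates.

## 1. Introduction

An aggregation procedure combines $M$ given predictors, using $n$ observations, so as to perform almost as well as an oracle that knows the distribution. Its quality depends on the strength of the oracle and on the size of the remainder. In classification with margin parameter $\alpha$, the optimal remainder for competing with the best predictor is $(\log M/n)^{(1+\alpha)/(2+\alpha)}$ (see [8]).

For bipartite ranking, Robbiano [16, Theorem 8] obtained this remainder with exponential weights, under the low noise assumption of [4]. The leading constant is $1+a$ for the hinge risk and $2(1+a)$ for the ranking risk, and optimality is left open. Under a slightly stronger noise condition, the U-statistic analysis of [3] gives the exponent $1/(2-\alpha)$ for empirical risk minimization; see [9] for related variance bounds. These results compare the estimator with one rule. Yet ROC curves often cross, so that the best rule at the top of the list is not the best at the bottom. The usual benchmark is then the ROC convex hull of Provost and Fawcett [15]. The classifiers along this hull need not be nested, so they do not define a ranking. Recent work on omniprediction [14, 7, 13] builds a single score that competes with the best classifier for every misclassification cost, with errors of order $n^{-1/2}$ up to logarithmic factors.

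In this paper we determine the optimal remainder for a scale of oracles running from the best rule to the ROC convex hull (Theorems 7 and 9). Our aggregate is a scoring function, and the leading constant is $1+a$ for both risks. Against the best rule, the exponent is $(1+\alpha)/2$. It exceeds that of [16] for all $\alpha\in(0,1]$ and that of [3] for all $\alpha\in(0,1)$. Against the hull, the optimal remainder is exactly that of [16].

Section 2 fixes the notation and defines the oracles. Section 3 gives an explicit procedure that competes with the hull. Section 4 contains the adaptive upper bound and Section 5 the lower bound. Proofs are collected in the appendix.

## 2. Theoretical background

### 2.1. Probabilistic setup and first notations

Let $(X,Y)$ have law $P$ on $\mathcal X\times\{0,1\}$, where $\mathcal X$ is a Borel subset of $\mathbb R^d$. Write $\mu$ for the law of $X$, $\eta(x)=\mathbb P\{Y=1\mid X=x\}$ and $p=\mathbb EY$. Let $(X',Y')$ be an independent copy and put $\Delta=\eta(X')-\eta(X)$. We observe $n$ further independent copies.

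We write $\mu\phi=\int\phi\,d\mu$ and set $\operatorname{sgn}0=0$. The letter $c$ denotes absolute constants, and $C$ denotes constants depending only on the constant $C_0$ of Section 2.3.

### 2.2. Bipartite ranking

**Excess risk.** A decision function is a measurable map $f:\mathcal X^2\to[-1,1]$, where positive values place $x'$ above $x$. It is a ranking rule if its values are $\pm1$. Define
$$\mathcal E(f)=\tfrac12\,\mathbb E\big[|\Delta|-f(X,X')\Delta\big]\in[0,1].\tag{2.1}$$
For the ranking risk $L(r)=\mathbb P\{r(X,X')(Y'-Y)<0\}$ and the hinge ranking risk $A(f)=\mathbb E[1-f(X,X')(Y'-Y)]$, with minimal values $L^*$ and $A^*$, conditioning on $(X,X')$ gives
$$L(r)-L^*=\mathcal E(r),\qquad A(f)-A^*=2\mathcal E(f).\tag{2.2}$$
The functional $\mathcal E$ is affine and depends only on the antisymmetric part of $f$. A scoring function $s:\mathcal X\to\mathbb R$ defines the rule $r_s(x,x')=2\mathbb I\{s(x')\ge s(x)\}-1$, whose antisymmetric part is $\operatorname{sgn}(s(x')-s(x))$. We write $\mathcal E(s)=\mathcal E(r_s)$.

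**ROC curves.** Let $V$ be uniform on $[0,1]$ and independent of everything else. The randomized rank
$$R_s=\mu\{s>s(X)\}+V\mu\{s=s(X)\}$$
is uniform on $[0,1]$. Put
$$H_s(u)=\mathbb E[\eta(X)\mathbb I\{R_s<u\}],\qquad H^*=H_\eta .$$
The graph of $H_s$ is the image of the ROC curve of $s$ under the linear map $(x,y)\mapsto((1-p)x+py,\,py)$. By the Neyman–Pearson lemma, $H^*$ is concave and $H_s\le H^*$. Moreover,
$$\int_0^1H_s=\mathbb E[\eta(X)(1-R_s)]=\frac p2+\frac14\mathbb E[\operatorname{sgn}(s(X')-s(X))\Delta],\tag{2.3}$$
so that $\mathcal E(s)=2\int_0^1(H^*-H_s)$.

**Definition 1** (Oracles). Let $s_1,\dots,s_M$ be scoring functions, and let $\bar H$ be the least concave majorant of $\max_jH_{s_j}$. For $K\in\{1,2,4,\dots\}$, set
$$\mathcal E_K=2\sum_{i=1}^K\min_{j\le M}\int_{(i-1)/K}^{i/K}(H^*-H_{s_j}),\qquad \mathcal E_\infty=\mathcal E_\infty(s_1,\dots,s_M)=2\int_0^1(H^*-\bar H).$$

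Thus
$$\min_j\mathcal E(s_j)=\mathcal E_1\ge\mathcal E_2\ge\mathcal E_4\ge\dots\ge\mathcal E_\infty ,$$
and $\mathcal E_\infty$ is $2p(1-p)$ times the area between the optimal ROC curve and the ROC convex hull. The oracle of [16, Theorem 8] minimizes the hinge risk over convex combinations of the rules. Since that risk is affine, its excess equals $2\mathcal E_1$.

**An example.** Let $X$ be uniform on $[0,1]$ and $\eta(x)=x$. Let $s_1$ be the correct order reversed within $(1/2,1]$, and $s_2$ the correct order reversed within $[0,1/2]$. Every convex combination of $r_{s_1}$ and $r_{s_2}$ has excess risk $1/24$, and so does its sign. Exponential weights therefore have excess risk $1/24$ for every $n$. However $\mathcal E_2=0$, and Theorem 7 gives an expected excess risk $O(1/n)$.

### 2.3. Additional assumptions

We use the condition of [4, 16], for $\alpha\in(0,1]$.

**Assumption NA($\alpha$).** For all $x\in\mathcal X$ and $b\in(0,1]$, $\ \mathbb P\{|\eta(X)-\eta(x)|\le b\}\le C_0b^\alpha$.

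It implies the averaged condition
$$\mathbb P\{|\Delta|\le b\}\le C_0b^\alpha,\qquad b\in(0,1],\tag{2.4}$$
which suffices for the fast rate of the next section.

## 3. Oracle inequalities for the aggregation procedure

### 3.1. Aggregation via overlaying

Take $m$ observations, with empirical measure $P_m$. For each set $S$ among $\emptyset$, $\mathcal X$ and the sets $\{s_j\ge s_j(X_i)\}$, plot the point $(P_m\mathbb I_S,\,P_m(Y\mathbb I_S))$. Let $0=u_0<\dots<u_k=1$ be the abscissas of the vertices of the upper boundary of the convex hull of these points. Choose, by a fixed rule, sets $S_0=\emptyset,S_1,\dots,S_k=\mathcal X$ that produce these vertices. With $u_{k+1}=1$, define
$$T(s_1,\dots,s_M)=\sum_{i=1}^k\frac{u_{i+1}-u_{i-1}}2\,\mathbb I_{S_i}.\tag{3.1}$$
Building a score by overlaying classifiers is an idea of Clémençon and Vayatis [5]. For $M=1$, $T$ pools scores as isotonic regression does (see [6]).

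**Proposition 2.** *Let $M\ge1$ and $g=T(s_1,\dots,s_M)$. For every $P$, $a\in(0,1/2]$ and $b\in(0,1]$,*
$$\mathbb E\,\mathcal E_\infty(g)\le\Big(\frac{1+a}{1-a}\Big)^2\mathcal E_\infty(s_1,\dots,s_M)+c\Big(ab\,\mathbb P\{|\Delta|\le b\}+\frac{\log(2M)}{abm}\Big).$$
*If $M=1$, the same bound holds for $\mathbb E\,\mathcal E(g)$.*

One application of $T$ thus transfers the area of the hull of $M$ curves to the hull of one curve, and a second application attains it. We compute $g=T(s_1,\dots,s_M)$ on one half of the sample and $\hat s=T(g)$ on the other half. This requires only sorting and planar convex hulls, and has no tuning parameter.

### 3.2. An oracle inequality

**Theorem 3** (Oracle inequality for the ROC convex hull). *Let $n,M\ge2$. For every $P$ and all $a,b\in(0,1]$,*
$$\mathbb E\,\mathcal E(\hat s)\le(1+a)\,\mathcal E_\infty+c\Big(ab\,\mathbb P\{|\Delta|\le b\}+\frac{\log M}{abn}\Big).$$

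Under (2.4), for $a^2\ge\log M/n$, the choice $b=(\log M/(a^2n))^{1/(2+\alpha)}$ gives
$$\mathbb E\,\mathcal E(\hat s)\le(1+a)\,\mathcal E_\infty+C\,a^{-\frac{\alpha}{2+\alpha}}\Big(\frac{\log M}n\Big)^{\frac{1+\alpha}{2+\alpha}}.$$
This is the remainder of [16], with $\mathcal E_\infty$ in place of $\mathcal E_1$ and under a weaker assumption.

## 4. Minimax rates

### 4.1. The case of finitely many bands

For small $K$, faster rates are possible. We first show that pieces of different curves can be joined at negligible cost, without labels and without knowing $\mu$.

**Proposition 4** (Splicing). *Let $J:[0,1]\to\{1,\dots,M\}$ be constant on each of $K$ intervals that partition $[0,1]$. From $m\ge2$ unlabeled observations one can construct a decision function $f_J$ such that, for every $P$,*
$$\mathbb E\,\mathcal E(f_J)\le2\int_0^1\big(H^*(u)-H_{s_{J(u)}}(u)\big)\,du+\frac{5K}m .$$

To choose $J$ we minimize the empirical risk. The next bound follows the method of [3], with the variance exponent $2\alpha/(1+\alpha)$ in place of $\alpha$. For a possibly random $f$, put $\mathcal N(f)=(\mathbb E\,\mathcal E(f))^{1/(1+\alpha)}$.

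**Proposition 5** (Selection). *Assume NA($\alpha$). Let $f_1,\dots,f_N$, $N\ge2$, be decision functions independent of a sample of size $m\ge2$. Let $\hat f$ maximize $\sum_{l\ne i}f(X_l,X_i)(Y_i-Y_l)$ among them. Then*
$$\mathcal N(\hat f)\le\min_{j\le N}\mathcal N(f_j)+C\sqrt{\frac{\log N}m}.$$

Transitivity is restored by an out-of-sample version of the QuickSort reduction of Ailon and Mohri [1].

**Proposition 6** (Sorting). *From a decision function $f$, $m$ unlabeled observations and an auxiliary uniform variable, one can construct a scoring function $s$ such that $\mathbb E\,\mathcal E(s)\le\mathcal E(f)+3/(2m)$ for every $P$.*

### 4.2. The adaptive aggregate

If $n<20$, put $\tilde s=s_1$. Otherwise take five disjoint subsamples of size $m=\lfloor n/5\rfloor$. Let $m_k=\lfloor m2^{-k-1}\rfloor$, and let $\bar k$ be the largest $k$ with $m_k\ge2$. Each of the following steps uses its own subsample.

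1. Compute the aggregate $\hat s$ of Section 3.
2. For each $0\le k\le\bar k$, compute $f_J$ for the $M^{2^k}$ maps $J$ that are constant on the $2^k$ equal bands.
3. For each $k$, select $\hat f_k$ among these $M^{2^k}$ functions by Proposition 5.
4. Form disjoint blocks of sizes $m_0,\dots,m_{\bar k}$ and set $f^{(\bar k+1)}=0$. For $k=\bar k,\dots,0$, use block $k$ to select $f^{(k)}$ between $\hat f_k$ and $f^{(k+1)}$. For $k=0$, add $r_{\hat s}$ as a third candidate.
5. Turn $f^{(0)}$ into a scoring function $\tilde s$ by Proposition 6.

The procedure does not depend on $\alpha$, $C_0$, $K$ or $a$. Put
$$\varepsilon=\frac{\log M}n,\qquad \tau=\min\Big\{1,\frac{\sqrt\varepsilon}a\Big\},\qquad \rho=\sqrt\varepsilon\,\min\Big\{K^{\frac{1+\alpha}2}\tau^\alpha,\ \tau^{\frac\alpha{2+\alpha}}\Big\},$$
with $\tau=1$ when $a=0$.

**Theorem 7** (Adaptive oracle inequality). *Let $2\le M\le e^n$. For every $\alpha\in(0,1]$, every $P$ satisfying NA($\alpha$), every $K\in\{1,2,4,\dots\}\cup\{\infty\}$ and every $a\in[0,1]$,*
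$$\mathbb E\,\mathcal E(\tilde s)\le(1+a)\,\mathcal E_K+C\rho .$$

Explicitly, $\rho=\sqrt{\log M/n}$ for $a\le\sqrt\varepsilon$, and otherwise
$$\rho=\min\Big\{a^{-\alpha}\Big(\frac{K\log M}n\Big)^{\frac{1+\alpha}2},\ a^{-\frac\alpha{2+\alpha}}\Big(\frac{\log M}n\Big)^{\frac{1+\alpha}{2+\alpha}}\Big\}.$$
For fixed $a$, the price of more bands stops growing at $K\asymp(n/\log M)^{\alpha/(2+\alpha)}$.

The dictionary in [16] may contain intransitive decision functions. That setting is covered as well.

**Corollary 8.** *Let $\mathcal C$ be the convex hull of $M\ge2$ decision functions. There is an estimator $\check s$, which is a scoring function, such that under NA($\alpha$), for all $a\in(0,1]$,*
$$\mathbb E[A(r_{\check s})-A^*]\le(1+a)\min_{f\in\mathcal C}(A(f)-A^*)+C\,a^{-\alpha}\Big(\frac{\log M}n\Big)^{\frac{1+\alpha}2}.$$

## 5. Lower bounds

Let $\mathcal P_\alpha$ be the set of laws for which $X$ is uniform on $[0,1)$ and NA($\alpha$) holds with $C_0=2052$. We have not optimized the numerical constants.

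**Theorem 9** (A minimax lower bound). *Let $n,M,\alpha,K,a$ be as in Theorem 7. There are scoring functions $s_1,\dots,s_M$ on $[0,1)$ such that every decision function $\hat f$ built from $n$ observations, possibly with extra randomization, satisfies*
$$\sup_{P\in\mathcal P_\alpha}\big\{\mathbb E\,\mathcal E(\hat f)-(1+a)\,\mathcal E_K\big\}\ge\frac\rho{512}.$$

This answers the optimality question of [16]. The remainder obtained there is too large for competing with the best rule, and is of the exact order for competing with the ROC convex hull.

## 6. Conclusion

We have found the optimal remainder for aggregation in bipartite ranking, jointly in the sample size, the size of the dictionary, the noise exponent, the leading constant and the number of bands. One scoring function attains all these rates. The hull aggregate $\hat s$ is cheap to compute, whereas the adaptive aggregate $\tilde s$ searches exponentially many candidates. We leave open whether all the rates can be attained in polynomial time.

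## Appendix A: Proofs

### Preliminaries

Let $t$ be the nonincreasing quantile function of $\eta(X)$ on $[0,1]$, extended by $1$ on $(-\infty,0)$ and by $0$ on $(1,\infty)$. Then $H^*(u)=\int_0^ut$, and $t(U)$ has the law of $\eta(X)$ when $U$ is uniform. Put
$$B(u,v)=\int_u^v(t(u)-t(y))\,dy\ge0.$$
Since $\int_{\mathbb R}|t(u+y)-t(u)|\,du=|y|$, we have
$$\int_{\mathbb R}B(u,u\pm h)\,du=h^2/2,\qquad h\ge0.\tag{A.1}$$

For $u\in[0,1]$ and measurable $\phi:\mathcal X\to[0,1]$, let $S_u^*=\{\eta>t(u)\}$ and
$$e_u(\phi)=\mathbb E\big[(Y-t(u))(\mathbb I_{S_u^*}-\phi)(X)\big]=\mu\big(|\eta-t(u)|\,|\mathbb I_{S_u^*}-\phi|\big).$$
This is affine in $\phi$. Since $\mu(\eta-t(u))_+=H^*(u)-ut(u)$,
$$e_u(\phi)=H^*(\mu\phi)-\mu(\eta\phi)+B(u,\mu\phi).\tag{A.2}$$

The first lemma shows that a horizontal error $\delta$ on a curve costs only $\delta^2$, up to a small multiple of the excess risk.

**Lemma 10.** *Let $G$ be a curve $H_s$, or the least concave majorant of finitely many such curves. Let $D=H^*-G$, extended by $0$ outside $[0,1]$. For all $\delta\ge0$ and $a>0$,*
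$$\int_0^1\sup_{|v-u|\le\delta}|D(v)-D(u)|\,du\le a\int D+\frac{8\delta^2}a .$$

*Proof.* The function $D$ is nonnegative and Lipschitz on $\mathbb R$, so the left side is at most $2\delta\int|D'|$. We may assume $\delta>0$. It suffices to prove
$$h\int|D'|\le2\int D+h^2\qquad(h>0)\tag{A.3}$$
and to take $h=4\delta/a$.

Suppose $G$ is concave. As $pu\le G(u)\le\min(u,p)$, its slopes lie in $[0,1]$. Hence $D'$ is a difference of two functions that decrease from $1$ to $0$ on $\mathbb R$, and $\int|D'(u+y)-D'(u)|\,du\le2y$ for $y\geq0$. Taking $L^1$ norms in
$$hD'(u)=D(u+h)-D(u)-\int_0^h\big(D'(u+y)-D'(u)\big)\,dy$$
gives (A.3).

Suppose $G=H_s$, and let $\phi_u(x)=\mathbb P\{R_s<u\mid X=x\}$. Almost everywhere on $[0,1]$, $D'(y)=t(y)-\mathbb E[\eta(X)\mid R_s=y]$. For $0\le u<v\le1$, the triangle inequality and (A.2) give
$$\begin{aligned}\int_u^v|D'|&\le\mu\big(|\eta-t(u)|(\phi_v-\phi_u)\big)+B(u,v)\\&\le e_u(\phi_u)+e_u(\phi_v)+B(u,v)=D(u)+D(v)+2B(u,v).\end{aligned}$$
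The final bound extends to all real $u<v$, by intersecting $[u,v]$ with $[0,1]$: indeed $D(0)=D(1)=0$, and $B$ increases with the interval. Take $v=u+h$, integrate over $u\in\mathbb R$ and use (A.1) to obtain (A.3). □

Let $\Phi$ be the convex hull of the indicators of the sets $\{s_j>y\}$ and $\{s_j\ge y\}$, for $j\le M$ and $y\in[-\infty,\infty]$. Let $\hat e_u$ be the empirical version of $e_u$, namely $\hat e_u(\phi)=P_m[(Y-t(u))(\mathbb I_{S_u^*}-\phi)]$.

**Lemma 11.** *Let $a,b\in(0,1]$ and $Z_u=\sup_{\phi\in\Phi}\{|\hat e_u(\phi)-e_u(\phi)|-a\,e_u(\phi)\}$. Then*
$$\int_0^1\mathbb EZ_u\,du\le ab\,\mathbb P\{|\Delta|\le b\}+\frac{9(1+\log(4M))}{abm}.$$

*Proof.* Fix $u$. Put $\theta=ab$ and $\pi_u=\mathbb P\{|\eta(X)-t(u)|\le b\}$. Since $\mu|\mathbb I_{S_u^*}-\phi|\le e_u(\phi)/b+\pi_u$, we have $Z_u\le W+\theta\pi_u$, where
$$W=\sup_{\phi\in\Phi}\big\{|\hat e_u(\phi)-e_u(\phi)|-\theta\mu|\mathbb I_{S_u^*}-\phi|\big\}.$$
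The last term in braces is affine in $\phi$ and the first is convex. We may therefore restrict $\phi$ to indicators of level sets $S$.

For each $j$, the sets $S_u^*\setminus S$ form a chain under inclusion, and so do the sets $S\setminus S_u^*$. Let $\Lambda$ range over these $2M$ chains, and let $\zeta$ range over the two functions $\pm(Y-t(u))+\theta/2$. Then $|\zeta|\le3/2$ and
$$W\le2\sup_{\Lambda,\zeta}\Big\{(P_m-P)(\zeta\mathbb I_\Lambda)-\frac\theta2(P_m+P)\mathbb I_\Lambda\Big\}.$$
Symmetrization with a ghost sample and Rademacher signs $\sigma_i$, keeping the negative term as in [10], gives
$$\mathbb EW\le\frac4m\,\mathbb E\sup_{\Lambda,\zeta}\sum_{i=1}^m\Big(\sigma_i\zeta_i-\frac\theta2\Big)\mathbb I_\Lambda(X_i).$$

Condition on the data, and fix a chain and a choice of $\zeta$. If the observations are ordered by their entry into the chain, these sums are partial sums of independent variables. For $\lambda=4\theta/9$,
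$$\mathbb E_\sigma e^{\lambda(\sigma_i\zeta_i-\theta/2)}\le e^{9\lambda^2/8-\lambda\theta/2}=1.$$
By the maximal inequality for nonnegative supermartingales, the largest partial sum exceeds $z$ with probability at most $e^{-\lambda z}$. A union bound over the $4M$ choices and integration give $\mathbb EW\le4(1+\log(4M))/(\lambda m)$. Finally, $\int_0^1\pi_u\,du=\mathbb P\{|\Delta|\le b\}$. □

### Proof of Proposition 2

Let $u\mapsto\hat\phi_u$ interpolate linearly between the values $\mathbb I_{S_i}$ at the points $u_i$. Then $\hat\phi_u$ maximizes $P_m(Y\phi)$ over $\{\phi\in\Phi:P_m\phi=u\}$, and (3.1) reads $g=\int_0^1\hat\phi_u\,du$. Put
$$I=\int_0^1e_u(\hat\phi_u)\,du,\qquad \delta=\sup_{\phi\in\Phi}|P_m\phi-\mu\phi|,\qquad\bar D=H^*-\bar H.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [11] and a union bound give $\mathbb P\{\delta>y\}\le2Me^{-2my^2}$. Hence $\mathbb E\delta^2\le c\log(2M)/m$.

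*Step 1: a bound on $I$.* Fix $u\in(0,1)$ and let $v^-=\max(u-\delta,0)$ and $v^+=\min(u+\delta,1)$. By the definition of $\bar H$, there are $\phi^\pm\in\Phi$ with $\mu\phi^\pm=v^\pm$ and $\mu(\eta\phi^\pm)=\bar H(v^\pm)$. We take them constant when $v^\pm\in\{0,1\}$. Then $P_m\phi^-\le u\le P_m\phi^+$, so some convex combination $\phi$ of the two has $P_m\phi=u$. By (A.2),
$$e_u(\phi)\le\sup_{|v-u|\le\delta}\bar D(v)+B(u,u-\delta)+B(u,u+\delta).$$
Since $\hat e_u(\hat\phi_u)\le\hat e_u(\phi)$, we also have $(1-a)e_u(\hat\phi_u)\le(1+a)e_u(\phi)+2Z_u$. Integrating, and using Lemma 10 and (A.1),
$$(1-a)I\le(1+a)^2\int\bar D+\frac{c\,\delta^2}a+2\int_0^1Z_u\,du.\tag{A.4}$$

*Step 2: overlaying loses no area.* Let $G$ be the least concave majorant of $H_g$. We claim that
$$\int_0^1\mu(\eta\hat\phi_u)\,du\le\int_0^1G(\mu\hat\phi_u)\,du.\tag{A.5}$$
Put $w(x)=\mathbb E[G'(R_g)\mid X=x]$. The variable $R_g$ is uniform and $G'$ is nonincreasing. Hence $\mu(w\phi)\le G(\mu\phi)$ for every $\phi$ with values in $[0,1]$. Equality holds for $\phi=\mathbb I\{g>y\}$, because $\{g(X)>y\}=\{R_g<\mu\{g>y\}\}$ almost surely. As $0\le g\le1$,
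$$\mu(\eta g)=\int_0^1H_g(\mu\{g>y\})\,dy\le\int_0^1G(\mu\{g>y\})\,dy=\mu(wg)=\int_0^1\mu(w\hat\phi_u)\,du.$$
This proves (A.5).

If $M=1$, the sets $S_i$ are nested and are the level sets of $g$. Then $\mu(\eta\hat\phi_u)=H_g(\mu\hat\phi_u)$, so (A.5) also holds with $G=H_g$.

*Step 3: conclusion.* In either case put $D=H^*-G$. By (A.5) and (A.2), $\int_0^1D(\mu\hat\phi_u)\,du\le I$. Since $|\mu\hat\phi_u-u|\le\delta$, Lemma 10 gives
$$(1-a)\int D\le I+8\delta^2/a.$$
Combine this with (A.4), take expectations, and apply Lemma 11 and the bound on $\mathbb E\delta^2$. □

### Proof of Theorem 3

Apply Proposition 2 with $a'=a/16$ twice: conditionally on the first half to the dictionary $\{g\}$, and then to $s_1,\dots,s_M$. The leading factor is $((1+a')/(1-a'))^4$. It is convex in $a'$, equals $1$ at $0$ and is less than $2$ at $1/16$. It is therefore at most $1+16a'=1+a$. □

### Proof of Proposition 4

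*Construction.* Given points $x_1,\dots,x_m$, put
$$\hat R_j(i)=\frac{\#\{l:s_j(x_l)>s_j(x_i)\}+V\,\#\{l:s_j(x_l)=s_j(x_i)\}}m,\qquad\psi_{j,u}(i)=\mathbb P_V\{\hat R_j(i)<u\}.$$
The vector $\psi_{j,u}\in[0,1]^m$ has mean $u$. Let $g=\int_0^1\psi_{J(u),u}\,du\in\mathbb R^m$. We claim that there is an antisymmetric matrix $F$ with entries in $[-1,1]$ such that
$$g_i=\frac12+\frac1{2m}\sum_lF_{li},\qquad i\le m.\tag{A.6}$$

This is a form of the Landau–Moon theorem on tournament scores [12], and can be checked directly. The vectors of the form (A.6) make up a compact convex set. Given $w\in\mathbb R^m$, define $\psi^w_u$ as above with the scores $w_i$. It maximizes $\langle w,\psi\rangle$ over vectors $\psi\in[0,1]^m$ of mean $u$. Thus $\langle w,g\rangle\le\langle w,\int_0^1\psi_u^w\,du\rangle$. The last integral has the form (A.6), with $F_{li}=\operatorname{sgn}(w_i-w_l)$. No hyperplane separates $g$ from the set, which proves the claim.

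Let $F(x_1,\dots,x_m)$ be the solution of smallest Euclidean norm. It is unique, hence equivariant under permutations of the points. Define
$$f_J(x,x')=F_{m-1,m}(X_1,\dots,X_{m-2},x,x').$$

*Risk.* Let all $m$ points be independent with law $\mu$. By exchangeability and (A.6),
$$\mathbb E[f_J(X,X')\Delta]=\frac{\mathbb E\sum_{l,i}F_{li}(\eta(X_i)-\eta(X_l))}{m(m-1)}=\frac{4m}{m-1}\,\mathbb E\big[\eta(X_1)(g_1-\tfrac12)\big].$$
The left side has modulus at most $1$, so it is at least $4\mathbb E[\eta(X_1)g_1]-2p-1/m$. By (2.3), $\mathbb E|\Delta|=4\int_0^1H^*-2p$. Hence
$$\mathbb E\,\mathcal E(f_J)\le2\int_0^1H^*-2\,\mathbb E[\eta(X_1)g_1]+\frac1{2m}.\tag{A.7}$$

Fix $j$ and $v\in[0,1]$. Let $R$ be the rank $R_{s_j}$ computed from $(X_1,V)$, and let $\hat R=\hat R_j(1)$. Both are uniform on $[0,1]$, and $\mathbb E[\hat R\mid X_1,V]=R+(V-R)/m$. Consequently
$$\Gamma=\mathbb E[(v-\hat R)_+\mid X_1,V]-(v-R)_+$$
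has mean zero and, by Jensen's inequality, is at least $-1/m$. Its positive and negative parts thus have mean at most $1/m$. As $0\le\eta\le1$,
$$\Big|\mathbb E\Big[\eta(X_1)\int_0^v\psi_{j,u}(1)\,du\Big]-\int_0^vH_{s_j}\Big|=|\mathbb E[\eta(X_1)\Gamma]|\le\frac1m.$$
Applying this at both ends of each of the $K$ intervals gives $\mathbb E[\eta(X_1)g_1]\ge\int_0^1H_{s_{J(u)}}(u)\,du-2K/m$. Insert this in (A.7). □

### Proof of Proposition 5

We use the Bernstein inequality of Arcones [2] in the following form. Let $U_m$ be a U-statistic of order two whose symmetric kernel is bounded by $1$ in modulus. Let $v^2$ be the variance of the conditional mean of the kernel given one argument. Then, for $z>0$,
$$\mathbb P\big\{|U_m-\mathbb EU_m|>c\,(v\sqrt{z/m}+z/m)\big\}\le4e^{-z}.$$

Condition on the candidates and replace them by their antisymmetric parts. This changes neither the criterion nor the risks. Let $f^*(x,x')=\operatorname{sgn}(\eta(x')-\eta(x))$. Then $\hat f$ minimizes the U-statistic with kernel $\frac12(f^*-f)(x,x')(y'-y)$, whose mean is $\mathcal E(f)$. Put
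$$q(x)=\tfrac12\mathbb E|f^*-f|(x,X'),\qquad\kappa(x)=\tfrac12\mathbb E\big[|f^*-f|(x,X')\,|\eta(X')-\eta(x)|\big]\le1 .$$
By NA($\alpha$), $q(x)\le\kappa(x)/b+C_0b^\alpha$ for all $b\in(0,1]$. Hence $q\le(1+C_0)\kappa^{\alpha/(1+\alpha)}$. Since $\mu\kappa=\mathcal E(f)$ and $2\alpha/(1+\alpha)\le1$, Jensen's inequality gives
$$v^2\le\mu(q^2)\le(1+C_0)^2\,\mathcal E(f)^{2\alpha/(1+\alpha)}.$$

Let $\hat x=\mathcal E(\hat f)^{1/(1+\alpha)}$, $x_*=\min_j\mathcal E(f_j)^{1/(1+\alpha)}$ and $\lambda=\sqrt{z/m}$. With probability at least $1-4Ne^{-z}$,
$$\hat x^\alpha(\hat x-x_*)\le\hat x^{1+\alpha}-x_*^{1+\alpha}\le C(\hat x^\alpha\lambda+\lambda^2).$$
If $\hat x\ge\lambda$, then $\lambda^2\le\lambda\hat x^\alpha$ because $\hat x\le1$, and so $\hat x-x_*\le C\lambda$. If $\hat x<\lambda$, this bound is immediate. Integrating the tail yields $\mathbb E(\hat x-x_*)^2\le C\log N/m$. Minkowski's inequality in $L^{1+\alpha}$ concludes the proof. □

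### Proof of Proposition 6

We may assume that $f$ is antisymmetric. Let $V'$ be uniform on $[-1,1]$. If $x$ precedes $x'$ lexicographically, put $r(x,x')=2\mathbb I\{f(x,x')\ge V'\}-1$ and $r(x',x)=-r(x,x')$. Put $r(x,x)=0$. Then $\mathbb Er=f$, so $\mathbb E\,\mathcal E(r)=\mathcal E(f)$. Condition on $r$.

Start from the ordered partition $\{\mathcal X\}$. At step $k$, replace the cell $S$ that contains $X_k$ by the three cells
$$\{x\in S:r(X_k,x)=-1\},\qquad\{X_k\},\qquad\{x\in S:r(X_k,x)=1\},$$
in this order. Let $r_k$ follow the order of the cells for points in different cells, and equal $r$ within cells. Let $s(x)$ be the index of the cell of $x$ after $m$ steps.

Let $\chi(x,y,x')=\mathbb I\{r(x,y)=r(y,x')=r(x',x)=1\}$. Step $k$ reverses exactly the pairs in $S$ that form a cycle with $X_k$. Therefore
$$\mathcal E(r_k)-\mathcal E(r_{k-1})=-2\iint_{S^2}\chi(x,X_k,x')\,(\eta(x')-\eta(x))\,\mu(dx)\mu(dx').$$
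Given the past, the mean of this quantity is $-2\sum_S\int_{S^3}\chi(x,y,x')(\eta(x')-\eta(x))\,d\mu^{\otimes3}$. It vanishes because $\chi$ is invariant under cyclic shifts; this is the cancellation used in [1]. Hence $\mathbb E\,\mathcal E(r_m)=\mathcal E(r)$.

Let $q_S=\mathbb P\{X,X'\in S,\ X\ne X'\}$, and let $Q_k=\sum_Sq_S$ after step $k$. By (2.1), $\mathcal E(s)\le\mathcal E(r_m)+Q_m/2$. Among three points of a cell that are not all equal, at least one separates the other two when used as pivot. By symmetry, the conditional mean of $Q_{k-1}-Q_k$ is at least
$$\tfrac13\sum_S\mu(S)q_S\ge\tfrac13Q_{k-1}^2,$$
where we used the Cauchy–Schwarz inequality and $q_S\le\mu(S)^2$. Thus $\mathbb EQ_k\le\mathbb EQ_{k-1}-(\mathbb EQ_{k-1})^2/3$, which gives $\mathbb EQ_m\le3/m$. □

### Proof of Theorem 7

Since $\rho\ge\varepsilon\ge(\log2)/n$, we may assume $n\ge20$. For the same reason, by Proposition 6, it suffices to bound $\mathbb E\,\mathcal E(f^{(0)})$. As $\mathcal E_K\le1$, the case $a<\sqrt\varepsilon$ follows from the case $a=\sqrt\varepsilon$. So let $a\ge\sqrt\varepsilon$, that is, $\tau=\sqrt\varepsilon/a$. By convexity, for $x,y\ge0$ and $a\in(0,1]$,
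$$(x+y)^{1+\alpha}\le(1+a)^\alpha x^{1+\alpha}+(1+1/a)^\alpha y^{1+\alpha}\le(1+a)x^{1+\alpha}+2a^{-\alpha}y^{1+\alpha}.\tag{A.8}$$

*First term of the minimum.* Let $K=2^k$ with $k\le\bar k$. Propositions 4 and 5, together with $(K/n)^{1/(1+\alpha)}\le\sqrt{K/n}$, give
$$\mathcal N(\hat f_k)\le\mathcal E_K^{1/(1+\alpha)}+C\sqrt{K\varepsilon}.$$
In step 4, each block is independent of the candidates it compares. Applying Proposition 5 to the blocks $k,k-1,\dots,0$ gives
$$\mathcal N(f^{(0)})\le\mathcal N(\hat f_k)+C\sum_{i=0}^k\sqrt{2^i/n}\le\mathcal E_K^{1/(1+\alpha)}+C\sqrt{K\varepsilon}.$$
By (A.8),
$$\mathbb E\,\mathcal E(f^{(0)})\le(1+a)\mathcal E_K+Ca^{-\alpha}(K\varepsilon)^{(1+\alpha)/2}.$$
If $K>2^{\bar k}$, then $K>m/4$, so $K\varepsilon$ is bounded away from zero and this inequality is trivial.

*Second term of the minimum.* The last selection gives $\mathcal N(f^{(0)})\le\mathcal N(r_{\hat s})+C\sqrt\varepsilon$. Apply (A.8) and Theorem 3, both with $a/3$ in place of $a$, and take $b=\tau^{2/(2+\alpha)}$. By (2.4),
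$$\mathbb E\,\mathcal E(f^{(0)})\le(1+a/3)^2\mathcal E_\infty+C\sqrt\varepsilon\,\big(\tau^{\alpha/(2+\alpha)}+\tau^\alpha\big).$$
Since $(1+a/3)^2\le1+a$, $\mathcal E_\infty\le\mathcal E_K$ and $\tau\le1$, the result follows. □

### Proof of Corollary 8

The claim is trivial if $\log M>\lfloor n/2\rfloor$. Otherwise, use half of the sample and Proposition 6 to turn the given functions $f_j$ into scoring functions $s_j$. Then $\mathbb E\min_j\mathcal E(s_j)\le\min_j\mathcal E(f_j)+c/n$. Apply Theorem 7 with $K=1$ on the other half. Conclude by $\tau\le\sqrt\varepsilon/a$, by (2.2), and by the fact that $A$ is affine. □

### Proof of Theorem 9

We use a hypercube prior, as in Assouad's method. The regression function also carries a fine random component, which enforces NA($\alpha$) and cannot be learned from the sample.

The left side of the claim is nonincreasing in $a$, and $\rho$ is constant for $a\le\sqrt\varepsilon$. We may therefore assume $a\ge\sqrt\varepsilon$, so that $a\tau=\sqrt\varepsilon$.

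*Parameters.* Let $K'$ be the largest power of two not exceeding $\min\{K,\tau^{-2\alpha/(2+\alpha)}\}$, and put $\sigma=\tau\sqrt{K'}$. Then $1\le K'\le\sigma^{-\alpha}$. Let $q$ be the largest power of two not exceeding $\sigma^{-\alpha}$. Thus $K'$ divides $q$, and
$$\sigma\le\sigma^\alpha\le1/q\le2\sigma^\alpha.$$
Put
$$\ell=\lfloor\log_2M\rfloor,\qquad h=\frac{\sqrt{K'\varepsilon}}{16}=\frac{a\sigma}{16},\qquad w=\frac\sigma{256},$$
and choose an integer $N\ge4wn/h$.

*Distributions.* Identify $[0,1)$, with its uniform law, with the uniform law on the set of points
$$x=(k,l,\xi,z)\in\{1,\dots,q\}\times\{1,\dots,\ell\}\times\{\pm1\}\times[0,1).$$
We call $k$ the cluster of $x$. The clusters form $K'$ consecutive groups, indexed by $\gamma(k)=\lceil kK'/q\rceil$. For $\theta\in\{\pm1\}^{K'\times\ell}$ and $\omega=(\omega_0,\dots,\omega_{N-1})\in[0,1)^N$, set
$$\eta(x)=\frac14+\frac{2k-1}{4q}+h\,\xi\,\theta_{\gamma(k),l}+w\,\zeta(z),\qquad\zeta(z)=\operatorname{frac}(Nz+\omega_{\lfloor Nz\rfloor})-\frac12.$$
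For each $\omega$, the variable $\zeta$ is uniform on $[-1/2,1/2)$ and independent of $(k,l,\xi)$.

Since $h+w/2<1/(4q)$, the values of $\eta$ on the $q$ clusters lie in disjoint consecutive subintervals of $[1/4,3/4]$, each of length $1/(2q)$. An interval of length $2b$ meets at most $4bq+2$ of them. For $b\le1$, it therefore contains $\eta(X)$ with probability at most
$$\frac{4bq+2}q\min\Big\{1,\frac{2b}w\Big\}\le4b+4\sigma^\alpha\Big(\frac{512\,b}\sigma\Big)^\alpha\le2052\,b^\alpha.$$
All these laws thus belong to $\mathcal P_\alpha$.

*The oracle.* The dictionary consists of the functions $s_v(x)=k+\xi v_l/3$ for $v\in\{\pm1\}^\ell$, with repetitions if $2^\ell<M$. Let $s^\theta(x)=k+\xi\theta_{\gamma(k),l}/3$. All these functions order the clusters in the same way, so each group occupies one of the $K'$ bands. On the band of group $\gamma$, the curve of $s^\theta$ coincides with that of $s_v$ for $v=\theta_{\gamma,\cdot}$. Hence $\mathcal E_K\le\mathcal E_{K'}\le\mathcal E(s^\theta)$.

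Pairs from different clusters are ranked correctly by $s^\theta$. Let $\Omega$ be the event that $X$ and $X'$ lie in the same cluster; it has probability $1/q$. On $\Omega$, write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0$ comes from the terms in $h$ and $\Delta_1$ from the terms in $w$. There, $\operatorname{sgn}(s^\theta(X')-s^\theta(X))=\operatorname{sgn}\Delta_0$ and $|\Delta|-\Delta\operatorname{sgn}\Delta_0\le2|\Delta_1|\le2w$. Consequently,
$$a\,\mathcal E(s^\theta)\le\frac{aw}q=\frac h{16q}.\tag{A.9}$$
Given $\Omega$, the variable $\Delta_1$ is centered and independent of $\Delta_0$, and $|\Delta_0|$ has mean $h$. By (2.1), every decision function $f$ satisfies
$$\mathcal E(f)-\mathcal E(s^\theta)\ge\frac1{2q}\big(h-\mathbb E[f(X,X')\Delta\mid\Omega]\big).\tag{A.10}$$

*The Bayes risk.* Draw $\theta$ and $\omega$ independently and uniformly, and let $\mathcal D$ denote the sample. Flipping one coordinate of $\theta$ changes $\eta$ by $2h$ on a set of mass $1/(K'\ell)$. Since $\eta\in[1/4,3/4]$, the Kullback–Leibler divergence between the two laws of $\mathcal D$ is at most
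$$\frac{16}3\cdot\frac{4nh^2}{K'\ell}=\frac{\log M}{12\,\ell}\le\frac{\log2}6<\frac18.$$
By Pinsker's inequality and convexity, the laws of $\mathcal D$ given $\theta_{\gamma,l}=1$ and given $\theta_{\gamma,l}=-1$ are within $1/4$ in total variation. Equivalently, $\mathbb E\big|\mathbb E[\theta_{\gamma,l}\mid\mathcal D]\big|\le1/4$.

For fixed $z$, we have $\mathbb E[\zeta(z)\mid\mathcal D]=0$ unless some observation shares the index $\lfloor Nz\rfloor$. That event has probability at most $n/N$. Averaging over the prior and the sample, we obtain
$$\mathbb E[\hat f(X,X')\Delta\mid\Omega]\le\mathbb E\Big[\big|\mathbb E[\Delta\mid\mathcal D,X,X']\big|\ \Big|\ \Omega\Big]\le\frac h2+\frac{wn}N\le\frac{3h}4.$$
By (A.9) and (A.10), the prior mean of $\mathbb E\,\mathcal E(\hat f)-(1+a)\mathcal E_K$ is at least
$$\frac h{8q}-\frac h{16q}\ge\frac{h\sigma^\alpha}{16}=\frac{\sqrt\varepsilon\,(K')^{(1+\alpha)/2}\,\tau^\alpha}{256}\ge\frac\rho{512},$$
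because $K'\ge\frac12\min\{K,\tau^{-2\alpha/(2+\alpha)}\}$. □
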